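\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\newtheorem{dfn}{Definition}[section]
\newtheorem{theorem}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{exa}[dfn]{Example}
\newenvironment{proof}{\noindent Proof:\ }{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{A simultaneous $(\varphi_1,\varphi_2)$-variational principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that one small $(\varphi_1,\varphi_2)$-convex perturbation $g$ can serve an uncountable family $(f_t)_{t\in T}$ of nonconvex lower semicontinuous functions bounded below. If the family is continuous and $T$ is $\sigma$-compact, then for all $g$ outside a $\sigma$-porous set, every $f_t+g$ attains its minimum. If the family is only measurable and the underlying space is separable, then for all $g$ outside a $\sigma$-porous set, almost every $f_t+g$ has a strong minimum. In infinite dimensions, a separable metrizable space $T$ allows a common perturbation for all continuous families exactly when it has the Menger property. These results extend the principle of Maaden and Stouti, and apply to Lipschitz convex, smooth convex and Deville--Godefroy--Zizler perturbations.
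\end{abstract}

\section{Introduction}

Let $f$ be a proper lower semicontinuous function, bounded below on a Banach space $X$. A variational principle provides a small function $g$ in a prescribed class $Y$ for which $f+g$ has a minimizer. We study the case where $f=f_t$ depends on a parameter and $g$ has to be chosen before the parameter is known.

The classical principles concern one function. Ekeland \cite{E} perturbs by a distance, Stegall \cite{S} by a linear functional under the Radon--Nikodym property, and Borwein and Preiss \cite{BP} by a convex function that is as smooth as the norm. Deville, Godefroy and Zizler \cite{DGZ} replaced the smooth norm by a smooth bump and obtained a residual set of perturbations. Maaden and Stouti \cite[Theorem 3.1]{MS} carried this method over to cones of coercive $(\varphi_1,\varphi_2)$-convex functions. The exceptional set in \cite{DGZ} is in fact $\sigma$-porous, by a theorem of Deville and Revalski \cite{DR}. Abstract generic and porosity principles are given in \cite{IZa,Ma,GZZ}. By intersection, all these generic results extend to countably many functions.

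For uncountable families, the parametric principles of Georgiev \cite{G}, Vesel\'y \cite{V}, and Deville and Proch\'azka \cite{DP} assume convexity, and their perturbation varies with the parameter. The closest work without convexity is that of Topalova and Zlateva. In \cite{TZ1} they treat a convergent sequence of functions, as a first step towards a method for compact parameter sets. In \cite{TZ2} they allow a complete separable parameter space and obtain strong minima on a dense $G_\delta$ set of parameters containing a given countable set. Such a set may have measure zero, and the theorem does not assert that minimizers exist off it.

Our main result, Theorem \ref{main}, gives a perturbation independent of $t$ with the following properties.
\begin{itemize}
\item For a continuous family over a $\sigma$-compact space, a minimizer exists for \emph{every} $t$, and all minimizing sequences have convergent subsequences.
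\item For a measurable family on a separable space, the minimum is strong for \emph{almost every} $t$.
\item For a Lipschitz family over $\R^p$, the minimum is strong off a set of Hausdorff dimension at most $p-1$.
\end{itemize}
The first two hold outside a $\sigma$-porous set of perturbations, and the third on a residual set. Theorem \ref{menger} identifies the exact range of the existence statement: it is the class of Menger parameter spaces.

For one function we recover \cite[Theorem 3.1]{MS}, with a $\sigma$-porous exceptional set; this part is an adaptation of \cite{DR}. For families we use one more hypothesis, $(H_4)$ below. It holds for all three cones to which the theorem is applied in \cite{MS}, and Example \ref{quad} shows that it cannot be omitted.

The proofs follow the scheme of \cite{DGZ,DR}, with finite coverings in place of small diameters as in \cite{IZ,GZZ}. We dig one well around a whole finite set, at a cost independent of its size. Uniqueness then comes from a version of the isolation lemma of Mulmuley, Vazirani and Vazirani \cite{MVV}. The dimension bound is modelled on Eilenberg's coarea inequality.

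\section{Auxiliary results}

Let $(X,d)$ be a complete metric space, written as the union of nonempty open sets $X_1\subset X_2\subset\cdots$. The two cases to keep in mind are $X_n=X$, and $X_n=\{\|x\|<n\}$ in a Banach space. For $F\subset X$, let $B(F,r)$ be the union of the open balls $B(z,r)$, $z\in F$.

Let $(E,\|\cdot\|_E)$ be a normed space of continuous real functions on $X$, and let $Y\subset E$ be nonempty. We call $w\in E$ \emph{admissible} if $Y+\lambda w\subset Y$ for all $\lambda>0$. We consider four hypotheses, of which the first two are always in force.

\medskip
\noindent$(H_1)$ There are constants $c_n\ge1$ with $|u|\le c_n\|u\|_E$ on $X_n$ for all $u\in E$.

\smallskip
\noindent$(H_2)$ For all $g\in Y$ and $L>0$ there is $n$ such that $h>L$ on $X\setminus X_n$ whenever $h\in Y$ and $\|h-g\|_E\le1/n$.

\smallskip
\noindent$(H_3)$ For all $n$ and $r>0$ there are $\rho>0$ and $M\ge1$ such that each $z\in X_n$ has an admissible $\theta$ with
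$$\|\theta\|_E\le M,\qquad \theta<1\text{ on }B(z,\rho),\qquad \{\theta\le2\}\subset B(z,r).$$

\noindent$(H_4)$ For all $n$ and $r>0$ there are $\rho>0$ and $M\ge1$ such that each nonempty finite $F\subset X_n$ has an admissible $w$ and a finite set $F'\subset X$ with
$$\|w\|_E\le M,\qquad w<1\text{ on }B(F,\rho),\qquad \{w\le2\}\subset B(F',r).$$

Hypothesis $(H_2)$ is void when $X_n=X$. By $(H_1)$ and $(H_2)$, each $g\in Y$ is bounded below.

We first place the setting of \cite{MS} in this frame. There $X$ is a Banach space, and the norm on perturbations dominates
$$\mu(u)=\sum_{j\ge1}2^{-j}\sup_{\|x\|\le j}|u(x)|.$$
A function $g$ is $(\varphi_1,\varphi_2)$-convex, in the sense adopted in \cite{MS}, if $g(\varphi_1(x,y,\lambda))\le\varphi_2(x,y,\lambda,g)$ for all $x,y\in X$ and $\lambda\in[0,1]$. For the nonnegative functions considered there, conditions $(P_1)$ and $(P_3)$ of \cite{MS} give a constant $C\ge1$ with
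\begin{equation}\label{radial}
g(\lambda x)\le C\,[(1-\lambda)g(0)+\lambda g(x)]\qquad(x\in X,\ 0\le\lambda\le1).
\end{equation}
The first part of the next lemma is essentially \cite[Lemmas 2.2 and 2.3]{MS}.

\begin{lem}\label{frame}
Let $X$ be a Banach space, $X_n=\{\|x\|<n\}$ and $\|\cdot\|_E\ge\mu$. Suppose that the members of $Y$ are nonnegative, coercive and satisfy \eqref{radial}.

(i) $(H_1)$ and $(H_2)$ hold. Moreover, a nonnegative $h\in E$ satisfying \eqref{radial} is coercive as soon as it is close enough to a given $g\in Y$.

(ii) Suppose that $\theta_0(0)=0$ and $\inf_{\|x\|\ge r}\theta_0>0$ for all $r>0$. If the translates $\theta_0(\cdot-z)$ are admissible, and bounded in $E$ for $z$ in bounded sets, then $(H_3)$ holds.
\end{lem}

\begin{proof}
(i) Take $c_n=2^n$. Given $g$ and $L$, choose $j$ with $g>C(L+g(0)+1)+1$ on the sphere of radius $j$. If $\|h-g\|_E\le2^{-j}$, then $|h-g|\le1$ on the closed ball of radius $j$. For $\|y\|\ge j$ and $\lambda=j/\|y\|$ we get
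$$C(L+h(0))<h(\lambda y)\le C(h(0)+\lambda h(y)).$$
Thus $h(y)>L\|y\|/j$. This gives coercivity, and $(H_2)$ with $n=2^j$.

(ii) Take $\theta=3\theta_0(\cdot-z)/\inf_{\|x\|\ge r}\theta_0$. The continuity of $\theta_0$ at $0$ provides $\rho$.
\end{proof}

So the hypotheses of \cite[Theorem 3.1]{MS} imply $(H_1)$--$(H_3)$. Here we read that theorem as its proof and applications require: $\mu_Y$ is a norm, $Y$ is stable under adding positive multiples of translates of $\theta$, and the lower bound on $\theta$ holds for every $k\in(0,1)$.

By a \emph{family} we mean a family $(f_t)_{t\in T}$ of proper lower semicontinuous functions $f_t:X\to\R\cup\{+\infty\}$, each bounded below. For $g\in Y$, $\varepsilon>0$ and $U\subset X$ put
$$V_t(g)=\inf_X(f_t+g),\qquad S_t(g,\varepsilon)=\{x:(f_t+g)(x)<V_t(g)+\varepsilon\},$$
$$W(g,\varepsilon,U)=\{t\in T:S_t(g,\varepsilon)\cap U\ne\emptyset\}.$$

\begin{dfn}\rm
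A family over a measurable space is \emph{measurable} if $t\mapsto\inf_Uf_t$ is measurable for every open $U\subset X$. A family over a topological space is \emph{continuous} if $t\mapsto\inf_Uf_t$ is upper semicontinuous for every open $U$, and $t\mapsto V_t(g)$ is lower semicontinuous for every $g\in Y$.
\end{dfn}

The first notion is the usual measurability of a normal integrand. A continuous family is Borel measurable. For open $U$ we have
$$\inf_U(f_t+g)=\inf_{q\in\mathbb Q}\Big(q+\inf_{U\cap\{g<q\}}f_t\Big),$$
and $W(g,\varepsilon,U)=\{t:\inf_U(f_t+g)<V_t(g)+\varepsilon\}$. Hence $W(g,\varepsilon,U)$ is measurable for a measurable family, and open for a continuous one.

The sets
$$T_k=\Big\{t\in T:\ \inf_Xf_t\ge-k,\ \inf_{X_k}f_t<k\Big\}$$
increase to $T$, and are measurable when the family is. Let $Y_{k,n}$ be the set of $g\in Y$ such that $S_t(h,1)\subset X_n$ for all $t\in T_k$ and all $h\in Y$ with $\|h-g\|_E\le1/n$.

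\begin{lem}\label{local}
(i) For each $k$, $Y=\bigcup_nY_{k,n}$.

(ii) Let $g\in Y_{k,n}$, $t\in T_k$ and $0<\varepsilon\le1$. If $h,h'\in Y$ are within $1/n$ of $g$, then
$$S_t(h,\varepsilon)\subset S_t(h',\varepsilon+2c_n\|h-h'\|_E).$$
\end{lem}

\begin{proof}
(i) Let $t\in T_k$ and $\|h-g\|_E\le1$. Then $V_t(h)<k+c_k(\|g\|_E+1)$. So on $S_t(h,1)$ we have $h<L:=2k+1+c_k(\|g\|_E+1)$. Apply $(H_2)$ with this $L$.

(ii) Both $V_t(h)$ and $V_t(h')$ may be computed over $X_n$, which contains $S_t(h,\varepsilon)$. On $X_n$ the two functions differ by at most $c_n\|h-h'\|_E$.
\end{proof}

We record two sources of continuous families.

\smallskip
\noindent1) Let $f_t=f+u_t$ be a family with $f$ bounded below and $u_t:X\to[0,\infty)$. Suppose that $t\mapsto u_t$ is continuous for uniform convergence on each $X_n$. Then $\inf_Uf_t$ is an infimum of upper semicontinuous functions of $t$. Each parameter has a neighbourhood inside some $T_k$. There $V_t(g)$ is an infimum over a fixed $X_n$ by Lemma \ref{local}(i), and so it is continuous.

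\smallskip
\noindent2) The uniformly epi-continuous families of \cite{TZ2} are continuous whenever the members of $Y$ are uniformly continuous. Indeed, conditions (1.1) and (1.2) of \cite{TZ2} give respectively the upper and the lower semicontinuity we need. These families include moving constraint sets.

\smallskip
We shall also recentre finite sets. Given a finite $F\subset X$, pick a point in each nonempty set $X_n\cap B(z,\rho/2)$, $z\in F$, or any point of $X_n$ if there is no such set. This gives a nonempty finite $F_0\subset X_n$ with
\begin{equation}\label{centre}
X_n\cap B(F,\rho/2)\subset B(F_0,\rho).
\end{equation}

The next lemma confines the approximate minimizers of many functions at once.

\begin{lem}\label{trap}
Assume $(H_4)$. For all $n$ and $r>0$ there are $\rho>0$ and $\kappa\in(0,1/16]$ with the following property. For $g\in Y_{k,n}$, $0<s\le1/n$ and finite $F\subset X$, there are $g'\in Y$ with $\|g'-g\|_E\le s/2$ and a finite $F'\subset X$ such that
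$$S_t(h,\kappa s)\subset B(F',r)$$
for all $t\in T_k\cap W(g,\kappa s,B(F,\rho))$ and all $h\in Y$ with $\|h-g'\|_E\le\kappa s$.

If only one-point sets $F$ are considered, $(H_3)$ suffices, and $F'$ is a one-point set.
\end{lem}

\begin{proof}
Let $2\rho$ and $M$ be the constants in $(H_4)$. Put $\kappa=1/(16Mc_n)$ and $\lambda=s/(2M)=8c_n\kappa s$. By \eqref{centre}, choose $F_0\subset X_n$ with $X_n\cap B(F,\rho)\subset B(F_0,2\rho)$. Let $w$ and $F'$ correspond to $F_0$ in $(H_4)$, and set $g'=g+\lambda w$.

Take $t$ and $h$ as in the statement, and note that $\|h-g\|_E\le1/n$. Let $x\in S_t(g,\kappa s)\cap B(F,\rho)$ and $y\in S_t(h,\kappa s)$. Both points lie in $X_n$, so $w(x)<1$. Adding the inequalities
$$(f_t+h)(y)<(f_t+h)(x)+\kappa s,\qquad (f_t+g)(x)<(f_t+g)(y)+\kappa s$$
gives $(h-g)(y)-(h-g)(x)<2\kappa s$. Since $|h-g'|\le c_n\kappa s$ on $X_n$,
$$\lambda(w(y)-w(x))<2\kappa s+2c_n\kappa s<\lambda.$$
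Hence $w(y)<2$ and $y\in B(F',r)$. For a one-point set $F$, the set $F_0$ is a single point, and we use $(H_3)$ instead.
\end{proof}

The last lemma passes from finitely many balls to one ball, for most perturbations in a finite grid. It follows the idea of \cite{MVV}.

\begin{lem}\label{isol}
Assume $(H_3)$, and let $\rho,M$ correspond to $n,r$. Let $g\in Y_{k,n}$, $0<\delta\le1$, $z_1,\dots,z_N\in X_n$ and $T'\subset T_k$ satisfy
\begin{equation}\label{cover}
S_t(g,\delta)\subset\bigcup_{i=1}^NB(z_i,\rho)\qquad(t\in T').
\end{equation}
Let $0<s\le\min\{1/n,\delta/(2c_n)\}$ and $m\in\N$. For $\xi\in\{1/m,2/m,\dots,1\}^N$ there are $h_\xi\in Y$ with $\|h_\xi-g\|_E\le s/2$, and sets $A(\xi,\varepsilon)\subset T$, measurable if the family is, such that for $t\in T'$ and $0<\varepsilon\le\delta/2$:

(i) if $t\notin A(\xi,\varepsilon)$, then $\diam S_t(h_\xi,\varepsilon)\le2r$;

(ii) the proportion of $\xi$ for which $t\in A(\xi,\varepsilon)$ is at most $4N^2M\varepsilon/s+N/m$.
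\end{lem}

\begin{proof}
Let $\theta_i$ correspond to $z_i$ in $(H_3)$. Put $\lambda=s/(2NM)$, $h_\xi=g+\lambda\sum_i\xi_i\theta_i$, and
$$A_i(\xi,\varepsilon)=W(h_\xi,\varepsilon,\{\theta_i<1\})\cap W(h_\xi,\varepsilon,\{\theta_i>2\}).$$
Let $A(\xi,\varepsilon)=\bigcup_iA_i(\xi,\varepsilon)$.

(i) By Lemma \ref{local}(ii), $S_t(h_\xi,\varepsilon)\subset S_t(g,\delta)$. So this set meets some $B(z_i,\rho)$, on which $\theta_i<1$. If $t\notin A_i(\xi,\varepsilon)$, it is contained in $\{\theta_i\le2\}\subset B(z_i,r)$.

(ii) Fix $i$ and all coordinates of $\xi$ but the $i$th, and write $f_t+h_\xi=u+\lambda\xi_i\theta_i$. Suppose that $t\in A_i(\xi,\varepsilon)$ for two values $a<b$ of $\xi_i$. Choose an $\varepsilon$-minimizer $x$ of $u+\lambda a\theta_i$ with $\theta_i(x)<1$, and an $\varepsilon$-minimizer $y$ of $u+\lambda b\theta_i$ with $\theta_i(y)>2$. Comparing each point with the other and adding, we obtain
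$$\lambda(b-a)(\theta_i(y)-\theta_i(x))<2\varepsilon.$$
Thus $b-a<2\varepsilon/\lambda$. At most $2\varepsilon m/\lambda+1$ of the $m$ values of $\xi_i$ can therefore occur. Divide by $m$ and sum over $i$.
\end{proof}

\section{The main result}

A set $P\subset Y$ is \emph{porous} if there are $\kappa,s_0>0$ such that, for $g\in P$ and $0<s\le s_0$, the ball of $Y$ with centre $g$ and radius $s$ contains a ball of $Y$ of radius $\kappa s$ that misses $P$. A countable union of porous sets is \emph{$\sigma$-porous}. Such a set is meagre, so its complement is dense when $Y$ is a Baire space.

A function has a \emph{strong minimum} if all its minimizing sequences converge to one minimizer. We call it \emph{compactly well posed} if every minimizing sequence has a subsequence converging to a minimizer; its minimizers then form a nonempty compact set. We use two standard consequences of completeness and lower semicontinuity. First, $f_t+g$ has a strong minimum if and only if $\diam S_t(g,\varepsilon)\to0$ as $\varepsilon\to0$. Second, it is compactly well posed if for every $r>0$ some $S_t(g,\varepsilon)$ is covered by finitely many balls of radius $r$. Put
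$$\Delta(g)=\{t\in T:f_t+g\text{ has no strong minimum}\}.$$

\begin{theorem}\label{main}
Let $Y$ satisfy $(H_1)$--$(H_3)$.

(a) If $f$ is proper, lower semicontinuous and bounded below, then $f+g$ has a strong minimum for all $g\in Y$ outside a $\sigma$-porous set.

\smallskip
\noindent Assume also $(H_4)$, and let $(f_t)_{t\in T}$ be a family.

(b) Suppose that $T$ is $\sigma$-compact and the family is continuous. For all $g\in Y$ outside a $\sigma$-porous set, $f_t+g$ is compactly well posed for every $t\in T$.

(c) Let $\nu$ be a $\sigma$-finite measure on $T$. Suppose either that $X$ is separable and the family is measurable, or that $T$ is Lindel\"of, $\nu$ is a Borel measure and the family is continuous. For all $g\in Y$ outside a $\sigma$-porous set, $f_t+g$ has a strong minimum for $\nu$-almost every $t$.

(d) Let $(T,d_T)$ be a $\sigma$-compact metric space with Hausdorff measure $\mathcal H^{\beta+1}(T)=0$, where $\beta\ge0$. Suppose that the family is continuous, and that for each compact $Q\subset T$ and each $n$ there is $L$ with
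$$f_t(x)\le f_{t'}(x)+L\,d_T(t,t')\qquad(t,t'\in Q,\ x\in X_n).$$
Then $\mathcal H^\beta(\Delta(g))=0$ for a residual set of $g\in Y$. In particular, for $T=\R^p$ the Hausdorff dimension of $\Delta(g)$ is at most $p-1$ for a residual set of $g$.
\end{theorem}

The bound $p-1$ is sharp. Take two points $a\ne b$, and for $t\in\R^p$ let $f_t(a)=t_1$, $f_t(b)=0$ and $f_t=+\infty$ elsewhere. Then $\Delta(g)$ is a hyperplane for every $g$. In particular, (b) cannot assert uniqueness.

The second theorem describes how far $\sigma$-compactness can be relaxed. A space $T$ is \emph{Menger} if, from each sequence of open covers $\mathcal U_j$, one can select finite subfamilies $\mathcal V_j\subset\mathcal U_j$ that together cover $T$. We call $Y$ \emph{locally complete} if each of its points is the centre of a complete closed ball of $Y$ of positive radius. Such a $Y$ is a Baire space.

\begin{theorem}\label{menger}
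Let $Y$ be locally complete and satisfy $(H_1)$, $(H_2)$ and $(H_4)$. Suppose that some $X_n$ is not totally bounded. For a separable metrizable space $T$ the following are equivalent.

(i) $T$ is Menger.

(ii) For every continuous family over $T$, there is a dense set of $g\in Y$ for which all the functions $f_t+g$ are compactly well posed.

(iii) For every continuous family over $T$, there is at least one $g\in Y$ for which all the functions $f_t+g$ attain their minimum.
\end{theorem}

A Polish space is Menger exactly when it is $\sigma$-compact \cite{H}. For Polish $T$, part (b) of Theorem \ref{main} is therefore optimal. There are also Menger subsets of $\R$ that are not $\sigma$-compact \cite{FM}.

Before the proofs, we check the hypotheses for the standard perturbations. Let $X$ be a Banach space and $X_n=\{\|x\|<n\}$. Let $E$ be the Banach space of Lipschitz functions, with $\|u\|_E=\mu(u)+\Lip(u)$. For $C\ge1$, let $\mathcal K_C$ be the cone of nonnegative coercive $g\in E$ that are $(\varphi_1,\varphi_2)$-convex for
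$$\varphi_1(x,y,\lambda)=\lambda x+(1-\lambda)y,\qquad\varphi_2(x,y,\lambda,g)=C[\lambda g(x)+(1-\lambda)g(y)].$$
Let $\mathcal K_C^1$ consist of its $C^1$ members.

Every member of either cone is admissible for that cone. By Lemma \ref{frame}(i), both cones satisfy $(H_1)$ and $(H_2)$, and both are relatively open in closed subsets of $E$, hence locally complete.

Fix $r>0$ and a nonempty finite $F\subset X_n$, and let $K$ be its convex hull, which is compact. It is enough to find $w$ in the cone with
\begin{equation}\label{well}
\Lip(w)\le\ell,\qquad w<1\text{ on }B(F,\rho),\qquad\{w\le2\}\subset\{\dist(\cdot,K)\le3r/4\},
\end{equation}
where $\ell$ and $\rho$ do not depend on $F$ or $n$. Indeed, then $\mu(w)\le1+\ell(n+2)$. A finite $r/8$-net $F'$ of $K$ gives $(H_4)$, and one-point sets $F$ give $(H_3)$.

\medskip
\noindent{\bf Application 1.} \emph{Ekeland perturbations.} Let $\psi(\tau)=\tau^2$ on $[0,1]$ and $\psi(\tau)=2\tau-1$ for $\tau>1$. The function
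$$w(x)=\psi\big(2\dist(x,K)/r\big)$$
belongs to $\mathcal K_1$ and satisfies \eqref{well} with $\ell=4/r$ and $\rho=r/2$.

\begin{cor}
On every Banach space, Theorem \ref{main} holds for the cone $\mathcal K_1$ of nonnegative coercive convex Lipschitz functions. Theorem \ref{menger} holds as well if $\dim X=\infty$.
\end{cor}

\noindent{\bf Application 2.} \emph{Smooth convex perturbations.} Suppose that the norm is Fr\'echet differentiable away from $0$, and keep the same $w$. Given $x$, let $z\in K$ be a nearest point to $x$. The differentiable function $\psi(2\|\cdot-z\|/r)$ majorizes $w$ and equals it at $x$. As $w$ is convex and continuous, it also has an affine support at $x$. So $w$ is Fr\'echet differentiable everywhere, and hence $C^1$ by convexity.

\begin{cor}
If $X$ has a Fr\'echet smooth norm, Theorem \ref{main} holds for the cone $\mathcal K_1^1$ of smooth convex perturbations. Theorem \ref{menger} holds as well if $\dim X=\infty$.
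\end{cor}

\noindent{\bf Application 3.} \emph{Perturbations built from a bump.} Suppose that $X$ has a Lipschitz $C^1$ bump. Leduc's construction \cite{L}, also used in \cite{MS}, gives a constant $C>1$ and a Lipschitz function $\omega$, of class $C^1$ away from $0$, with $\|x\|\le\omega(x)\le C\|x\|$. Choose $\gamma>0$ with
$$2(C+2)\gamma/r\le\min\{1/4,(C-1)/2\}.$$
The function $\omega_\gamma=(\omega^2+\gamma^2)^{1/2}$ is $C^1$ on $X$, and $\Lip(\omega_\gamma)\le\Lip(\omega)$. Take a finite $\gamma$-net $Z\subset K$ and $\Lambda>0$ with $\log|Z|\le\gamma\Lambda$. Set
$$q(x)=-\frac1\Lambda\log\Big(\frac1{|Z|}\sum_{z\in Z}e^{-\Lambda\omega_\gamma(x-z)}\Big).$$
The derivative of $q$ is a convex combination of derivatives of $\omega_\gamma$, so $\Lip(q)\le\Lip(\omega)$. Also $q(x)$ lies between $\min_{z\in Z}\omega_\gamma(x-z)$ and this minimum plus $\gamma$. Therefore
$$\dist(\cdot,K)\le q\le C\dist(\cdot,K)+(C+2)\gamma.$$
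Put $w=\frac12+2q/r$ and $u=\frac12+2\dist(\cdot,K)/r$. Then $u\le w\le Cu$. Since $u$ is convex,
$$w(\lambda x+(1-\lambda)y)\le C[\lambda u(x)+(1-\lambda)u(y)]\le C[\lambda w(x)+(1-\lambda)w(y)].$$
Thus $w\in\mathcal K_C^1$, and \eqref{well} holds with $\ell=2\Lip(\omega)/r$ and $\rho=r/(8C)$.

To get bounded perturbations, take $X_n=X$ and replace $w$ by $\chi\circ w$, where $\chi$ is bounded, nondecreasing, Lipschitz and $C^1$, with $\chi(\tau)=\tau$ on $[0,3]$.

\begin{cor}
If $X$ has a Lipschitz $C^1$ bump, Theorem \ref{main} holds for $\mathcal K_C^1$. It also holds for the Deville--Godefroy--Zizler space of bounded Lipschitz $C^1$ functions, normed by $\|g\|_\infty+\|g'\|_\infty$. Theorem \ref{menger} holds in both cases if $\dim X=\infty$.
\end{cor}

The norms used in the three applications of \cite{MS} lie between $\mu$ and ours, so the same functions $w$ verify $(H_4)$ for those cones. On an arbitrary complete metric space, $w=\min\{3,3d(\cdot,F)/r\}$ verifies $(H_3)$ and $(H_4)$ for the space of bounded Lipschitz functions.

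\medskip
\noindent{\bf Application 4.} \emph{All lower order terms at once.}

\begin{cor}
Let $Y$ be one of the coercive cones of Applications 1--3. Let $J:X\to X'$ be a compact linear operator into a Banach space, and let $f$ be proper, lower semicontinuous and bounded below. For all $g\in Y$ outside a $\sigma$-porous set, the function $f+\Phi\circ J+g$ is compactly well posed for every $\Phi:X'\to\R$ that is bounded below and Lipschitz on bounded sets.
\end{cor}

\begin{proof}
For $L\in\N$, the $L$-Lipschitz functions $\Phi\ge0$ with $\Phi(0)\le L$ form a compact space under pointwise convergence. On this space, pointwise convergence is uniform on each totally bounded set $J(X_n)$. So $(f+\Phi\circ J)_\Phi$ is a continuous family. Let $g$ avoid the $\sigma$-porous sets given by Theorem \ref{main}(b) for all $L$.

A general $\Phi$ may be assumed nonnegative. Fix $x_0$ with $f(x_0)<\infty$, and $n$ such that $f+g>(f+\Phi\circ J+g)(x_0)+1$ off $X_n$. Put $\Phi_L(z)=\inf_{z'}(\Phi(z')+L\|z-z'\|)$. For large $L$, this function belongs to the $L$th compact space and agrees with $\Phi$ on the bounded set $J(X_n)$. Then $f+\Phi\circ J+g$ and $f+\Phi_L\circ J+g$ have the same minimizers and minimizing sequences.
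\end{proof}

For example, $J$ may be the embedding of $W_0^{1,p}(\Omega)$ into $L^1(\Omega)$ for a bounded domain $\Omega$. The functional $f$ need not be weakly lower semicontinuous.

The following example shows that the hypotheses of \cite{MS} for a single function, in the form $(H_1)$--$(H_3)$, do not suffice for families. The use of many orthogonal directions over a finite dimensional set is in the spirit of \cite{MM}.

\begin{exa}\label{quad}\rm
Let $X$ be the Hilbert space $\R^4\oplus\ell_2$, and let
$$Y=\{a\|\cdot-v\|^2+b:\ a>0,\ b\ge0,\ v\in X\},$$
with the norm $\mu$. This convex cone is locally complete, and satisfies $(H_1)$--$(H_3)$ by Lemma \ref{frame}. Let $(y_i)$ be dense in $\R^4$ and let $(e_i)$ be the unit basis of $\ell_2$. For $t\in\R^4$ put $f_t(y_i,e_i)=|y_i-t|^2$, and $f_t=+\infty$ off the closed discrete set of these points. The family satisfies the assumptions made on it in (b), (c) and (d).

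Let $g=a\|\cdot-v\|^2+b$ with $v=(v_0,(v_i)_{i\ge1})$, and put $c=(t+av_0)/(1+a)$. Up to a term independent of $i$,
$$(f_t+g)(y_i,e_i)=(1+a)|y_i-c|^2-2av_i.$$
The infimum of the right side is at most $0$, because $v_i\to0$ and $c$ is a cluster point of $(y_i)$. If it is attained at $i$, then $|y_i-c|^2\le2|v_i|$. These balls in $\R^4$ have total volume $2\pi^2\sum_{i\ge1}v_i^2<\infty$. So for \emph{every} $g\in Y$, the minimum is attained only for a set of $t$ of finite Lebesgue measure.
\end{exa}

\begin{center}
{\bf Proof of Theorem \ref{main}}
\end{center}

Call a measurable family over a measure space $(T,\nu)$ \emph{tight} if for all $g\in Y$ and $\varepsilon,\rho,\eta>0$ there is a finite $F\subset X$ with
$$\nu\big(T\setminus W(g,\varepsilon,B(F,\rho))\big)<\eta.$$
Let $G(k,r,\eta)$ be the set of $g\in Y$ for which there are $\delta>0$, a finite $F'\subset X$ and a measurable $A$ with $\nu(A)<\eta$ such that
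$$S_t(g,\delta)\subset B(F',r)\qquad(t\in T_k\setminus A).$$
Let $G$ be the intersection of all these sets. By monotonicity, it is enough to intersect over $k,1/r,1/\eta\in\N$.

\medskip
\noindent Claim 1. \emph{Under $(H_4)$, the set $Y\setminus G$ is $\sigma$-porous for every tight family.}

By Lemma \ref{local}(i), it suffices to show that each $Y_{k,n}\setminus G(k,r,\eta)$ is porous. Take $\rho,\kappa$ from Lemma \ref{trap}. Let $g\in Y_{k,n}$ and $0<s\le1/n$. By tightness there is a finite $F$ such that $A=T\setminus W(g,\kappa s,B(F,\rho))$ has measure less than $\eta$. The lemma gives $g'$ such that the ball of centre $g'$ and radius $\kappa s$ lies in $G(k,r,\eta)$. This ball is contained in the ball of centre $g$ and radius $s$, and $\kappa$ is independent of $g$ and $s$.

\medskip
\noindent Claim 2. \emph{Statements (a) and (b) hold.}

For (b) we may assume that $T$ is compact. Give it the counting measure on all subsets. The open sets $W(g,\varepsilon,B(x,\rho))$, $x\in X$, cover $T$. Finitely many of them suffice, so the family is tight. A set of counting measure less than $1$ is empty. Hence, for $g\in G$, $t\in T$ and $r>0$, some $S_t(g,\delta)$ is covered by finitely many balls of radius $r$. Claim 1 now gives (b).

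For (a), $T$ is a single point, and $F$ may be taken to consist of one approximate minimizer. The last assertion of Lemma \ref{trap} lets us repeat Claim 1 under $(H_3)$, with one-point sets $F'$. Outside a $\sigma$-porous set, the diameters of the sets of approximate minimizers then tend to $0$.

\medskip
For the remaining statements, let $\Delta(g,k,r)$ be the set of $t\in T_k$ with $\diam S_t(g,\varepsilon)>2r$ for all $\varepsilon>0$. Then
$$\Delta(g)=\bigcup_{k,i\in\N}\Delta(g,k,1/i).$$
From now on, $\rho=\rho(n,r)$ and $M=M(n,r)$ are fixed constants from $(H_3)$. We need one consequence of \eqref{centre}. If $g\in G\cap Y_{k,n}$ and $\eta>0$, then $g\in G(k,\rho/2,\eta)$. So \eqref{cover} holds for some $z_1,\dots,z_N\in X_n$, some $\delta$ with $1/\delta\in\N$, and $T'=T_k\setminus A$ with $\nu(A)<\eta$.

\medskip
\noindent Claim 3. \emph{Statement (c) holds.}

We may replace a nonzero $\nu$ by an equivalent probability measure. Under either assumption, countably many of the sets $W(g,\varepsilon,B(x,\rho'))$ cover $T$, for any given $g,\varepsilon,\rho'$. So the family is tight, and $Y\setminus G$ is $\sigma$-porous.

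Fix $k,r,\eta$, and write $\nu^*$ for the outer measure. It remains to show that
$$P=\{g\in G:\nu^*(\Delta(g,k,r))>2\eta\}$$
is $\sigma$-porous. For $n,N,1/\delta\in\N$, let $P(n,N,\delta)$ consist of those $g\in P\cap Y_{k,n}$ that satisfy \eqref{cover} for some $z_1,\dots,z_N\in X_n$ and some $T'=T_k\setminus A$ with $\nu(A)<\eta$. These countably many sets cover $P$.

Fix one of them, and an integer $m\ge2N/\eta$. Let $g\in P(n,N,\delta)$ and $0<s\le\min\{1/n,\delta/(2c_n)\}$. Apply Lemma \ref{isol} with $\varepsilon=s/(4NMm)$, which is at most $\delta/2$. The proportion in part (ii) is at most $2N/m\le\eta$. Integrating over $T'$, we find $\xi$ with
$$\nu(T'\cap A(\xi,\varepsilon))\le\eta.$$
Let $h\in Y$ satisfy $\|h-h_\xi\|_E\le\varepsilon/(4c_n)$. Then $\|h-g\|_E<s$, and Lemma \ref{local}(ii) gives $S_t(h,\varepsilon/2)\subset S_t(h_\xi,\varepsilon)$ for $t\in T_k$. By Lemma \ref{isol}(i),
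$$\Delta(h,k,r)\subset A\cup(T'\cap A(\xi,\varepsilon)).$$
Thus $h\notin P$. We have found a hole of radius $s/(16NMmc_n)$, so $P(n,N,\delta)$ is porous.

\medskip
\noindent Claim 4. \emph{Statement (d) holds.}

We may assume that $T$ is compact, and take $G$ as in Claim 2. Fix $k,r,\eta$. Consider the $h\in Y$ for which $\Delta(h,k,r)$ is covered by finitely many sets, possibly none, of diameters at most $\tau_j>0$ with $\sum_j\tau_j^\beta<\eta$. Let $O$ be the interior in $Y$ of the set of these $h$.

We shall show that $G\subset\overline O$. Then $Y\setminus O\subset(Y\setminus G)\cup(\overline O\setminus O)$ is meagre. Intersecting the sets $O$ over $k,1/r,1/\eta\in\N$ gives $\mathcal H^\beta(\Delta(h))=0$ on a residual set.

Let $g\in G$, and choose $n$ with $g\in Y_{k,n}$. Then \eqref{cover} holds with $T'=T_k$, for suitable $N$ and $\delta$. Fix any $s$ allowed in Lemma \ref{isol}, and let $L$ correspond to $T$ and $n$ in (d). Since $T$ is compact and $\mathcal H^{\beta+1}(T)=0$, it has finite covers by sets $Q_j$ of diameters at most $\tau_j>0$ with $\sum_j\tau_j^{\beta+1}$ arbitrarily small. Put $\varepsilon_j=(2+2L)\tau_j$, and choose the cover so that
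$$\varepsilon_j\le\frac\delta2\ \text{ for all }j,\qquad\frac{4N^2M}{s}\sum_j\varepsilon_j\tau_j^\beta<\frac\eta2.$$
Discard the $Q_j$ that miss $T_k$, and pick $t_j\in Q_j\cap T_k$ in the others. Next choose $m$ with $(N/m)\sum_j\tau_j^\beta<\eta/2$. Averaging over $\xi$ in Lemma \ref{isol}(ii), we find $\xi$ such that
$$\sum_{j\in I}\tau_j^\beta<\eta,\qquad\text{where }I=\{j:t_j\in A(\xi,\varepsilon_j)\}.$$

Let $h\in Y$ be so close to $h_\xi$ that $\|h-h_\xi\|_E\le s/2$ and $2c_n\|h-h_\xi\|_E\le\tau_j$ for all $j$. For $t\in Q_j\cap T_k$,
$$S_t(h,\tau_j)\subset S_t(h_\xi,2\tau_j)\subset S_{t_j}(h_\xi,\varepsilon_j).$$
The first inclusion is Lemma \ref{local}(ii). The second follows from the Lipschitz assumption, because both infima may be computed over $X_n$. If $j\notin I$, the last set has diameter at most $2r$. Hence $\Delta(h,k,r)\subset\bigcup_{j\in I}Q_j$, which proves $h_\xi\in O$. Since $\|h_\xi-g\|_E\le s/2$ and $s$ is arbitrarily small, $g\in\overline O$.

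For $T=\R^p$, apply this with $\beta=p-1+1/j$ for all $j\in\N$. \hfill$\blacksquare$

\begin{center}
{\bf Proof of Theorem \ref{menger}}
\end{center}

In each inning of the Menger game on a space, the first player presents an open cover, and the second selects finitely many of its members. The second player wins if the sets selected during the whole play cover the space. We use Hurewicz's theorem \cite{H} (see \cite[Theorem 1]{ST}): on a Menger space, the first player has no winning strategy.

\medskip
\noindent(i)$\Rightarrow$(ii). Let $D_1$ be a complete closed ball of $Y$, with centre $g_1$ and radius $\sigma_1>0$. We shall find a suitable $g\in D_1$. The space $T\times\N$ is a countable union of Menger spaces, so it is Menger. We define a strategy for the first player on it.

At inning $k$ she has a closed ball $D_k$ of $Y$, with centre $g_k$ and radius $\sigma_k$. She chooses $n$ with $g_k\in Y_{k,n}$, takes $\rho_k,\kappa_k$ from Lemma \ref{trap} for $n$ and $r=1/k$, and sets $s_k=\min\{\sigma_k,1/n\}$. She presents the open cover
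$$\big\{W(g_k,\kappa_ks_k,B(x,\rho_k))\times\{j\}:\ x\in X,\ j\in\N\big\}.$$
The reply involves a finite set $F_k$ of points $x$. Applied to $F_k$, Lemma \ref{trap} yields $g_{k+1}$ and a finite set $F_k'$. She puts $\sigma_{k+1}=\kappa_ks_k$. Then $D_{k+1}\subset D_k$ and $\sigma_{k+1}\le\sigma_k/16$.

By Hurewicz's theorem, in some play following this strategy the selected sets cover $T\times\N$. Let $g$ be the common point of the balls $D_k$ of that play, and fix $t\in T$. Each inning covers only finitely many of the points $(t,j)$. Hence
$$t\in T_k\cap W(g_k,\kappa_ks_k,B(F_k,\rho_k))$$
for infinitely many $k$. For these $k$, since $g\in D_{k+1}$, Lemma \ref{trap} gives $S_t(g,\kappa_ks_k)\subset B(F_k',1/k)$. So $f_t+g$ is compactly well posed.

\medskip
\noindent(ii)$\Rightarrow$(iii) is immediate.

\medskip
\noindent(iii)$\Rightarrow$(i). Suppose that $T$ is not Menger, and fix a compatible metric on it. We start with the classical construction of a dominating continuous image of $T$. As $T$ is Lindel\"of, there are increasing open covers $(U_{j,m})_{m\ge1}$, $j\ge0$, such that no sequence $(U_{j,m_j})_{j\ge0}$ covers $T$. In particular $U_{j,m}\ne T$. The functions
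$$b_j(t)=\Big(\sum_{m\ge1}2^{-m}\min\{1,\dist(t,T\setminus U_{j,m})\}\Big)^{-1}$$
are finite, positive and continuous, and $b_j\ge2^m$ off $U_{j,m}$. Consequently,
\begin{equation}\label{dom}
\text{for every real sequence }(L_j)_{j\ge0}\text{ there is }t\in T\text{ with }b_j(t)\ge L_j\text{ for all }j.
\end{equation}
Define
$$a_i(t)=b_0(t)\sum_{j\ge1}2^{-j}\min\{1,b_j(t)/i\}\qquad(i\ge1).$$
The map $t\mapsto(a_i(t))_i$ is continuous from $T$ into $c_0$.

Some $X_n$ contains a sequence $(x_i)$ whose mutual distances are bounded below by a positive number. Put $f_t(x_i)=a_i(t)$, and $f_t=+\infty$ elsewhere. This is a continuous family of the first kind described after Lemma \ref{local}.

Let $g\in Y$ be arbitrary. By $(H_1)$, the number $l=\liminf_ig(x_i)$ is finite, and $\alpha_i=\max\{l-g(x_i),0\}$ tends to $0$. Put $L_0=2(1+\max_i\alpha_i)$. For $j\ge1$, choose $L_j\ge j$ such that $\alpha_i<2^{-j-1}$ whenever $i>L_j$. Take $t$ from \eqref{dom}.

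Given $i$, let $j\ge1$ be the least index with $i\le L_j$. Then $a_i(t)\ge2^{-j}L_0$. If $j=1$, this exceeds $\alpha_i$ by the choice of $L_0$. If $j>1$, it exceeds $\alpha_i$ because $i>L_{j-1}$. Thus $(f_t+g)(x_i)>l$ for every $i$, whereas $\liminf_i(f_t+g)(x_i)=l$. So $f_t+g$ does not attain its infimum, and (iii) fails. \hfill$\blacksquare$

\end{document}
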